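\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\op}{o_{\PP}(1)}
\newcommand{\Op}{O_{\PP}(1)}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\LF}{\operatorname{LF}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\circled}[1]{\textcircled{\scriptsize #1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Shift Argument for the Bernstein--von Mises Property\\ of Debiased Prior-Data Fitted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior-data fitted networks (PFNs) can be debiased for a semi-parametric target by correcting either (i)~their training labels or (ii)~their prior. The main theorem of \citet{MJF} states that both corrected posteriors are asymptotically normal in total variation, with the efficient variance. Its proof needs a separate chain of limit theorems for each correction. We give \emph{one elementary proof for both}. First, we show by a single substitution in an integral that a variable is normal in total variation if it responds to small shifts as a normal variable does. Then, we write down the shift for each correction. No bootstrap central limit theorem, log-concavity, or Laplace approximation is used. Finally, we examine the ``local regularity'' that the original theorem assumes for (ii) without a definition. Our definition asks for less than the original proof uses, and a counterexample shows that a quadratic bound on the Taylor remainder alone would not suffice.
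\end{abstract}

\section{Introduction}

A \emph{prior-data fitted network} (PFN) learns from simulated datasets to return a posterior distribution in one forward pass \citep{Muller}. For a semi-parametric target, such as an average treatment effect, this posterior can inherit the bias of the nuisance functions. \citet{MJF}, henceforth MJF, remove the bias during pretraining by (i)~a \emph{label correction} or (ii)~a \emph{prior correction}. Their concentration and risk bounds follow from their assumptions by moment inequalities. Their main distributional result, and the one with a long proof, is the Bernstein--von Mises (BvM) property in total variation (MJF, Theorem~3).

For (i), that proof combines a conditional central limit theorem for the Bayesian bootstrap, the log-concavity of marginals of the simplex, and a uniform passage from weak to total variation convergence for log-concave laws. For (ii), it combines a Laplace approximation, an argument that makes the remainder uniformly small, and the stability of push-forward densities. This raises three questions:
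\begin{mdframed}
\circled{1} Is there a direct criterion for posterior normality in total variation?\\
\circled{2} Does the same criterion cover both corrections?\\
\circled{3} How much smoothness does the prior correction need?
\end{mdframed}

\circled{1}~We give such a criterion (Lemma~\ref{lem}). Its proof uses Tonelli's theorem and the substitution rule.

\circled{2}~We verify the criterion for (i) by rescaling the exponential variables behind the bootstrap weights, and for (ii) by translating the perturbation parameter. This proves the BvM theorem (Theorem~\ref{thm}).

\circled{3}~For (ii), MJF assume a ``locally regular'' path with a second-order Taylor remainder, but do not define the term. Their proof uses a bound on the \emph{derivative} of this remainder, which it attributes to local asymptotic normality. We show that this implication fails: if only the \emph{size} of the remainder is controlled, the total variation claim is false (Proposition~\ref{prop:counter}). We therefore fix a meaning of local regularity (Definition~\ref{def}) that follows from their derivative bound, and also from a bounded second derivative. With no regularity at all, we still obtain the theorem in Kolmogorov distance. Part (i) is not affected by this issue.

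\section{Related Work}

\textbf{Corrected posteriors.} The label correction is the one-step posterior of \citet{Yiu}, who prove a BvM theorem in the bounded-Lipschitz metric. \citet{MBFK} apply it to PFNs after training. The prior correction goes back to \citet{RV20}. The closest work to ours is MJF, from which we take the setting, the assumptions, and the decomposition in Eq.~\eqref{eq:dec}.

\textbf{Bayesian bootstrap.} Weak limits of the Bayesian bootstrap \citep{Rubin} are studied by \citet{Lo} and \citet{RV21}. \citet{Meckes} obtain total variation bounds for marginals of the simplex by Stein's method. Like MJF, they pass from a weaker metric to total variation through log-concavity.

\textbf{Change-of-variables arguments.} Shifting a posterior draw by $n^{-1/2}$ in a least-favorable direction is the idea of \citet{RR} and \citet{CR}. They use it to compute a Laplace transform, which gives weak convergence. \citet{Rosa} develops an infinitesimal version with Stein's method and obtains bounded-Lipschitz bounds. Studying an image measure along one-dimensional orbits is the idea of the stratification method \citep{DLS}. Averaging over a local shift is familiar from the convolution theorem, and one of our steps is Le Cam's contiguity argument \citep[Chs.~6 and~8]{vdV}. Our contribution is to combine these ideas into a criterion that gives total variation directly and applies to both corrections.

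\section{Preliminaries}

\textbf{Notation.} The dataset is $\D=(Z_1,\dots,Z_n)\sim P_0^{\otimes n}$, its empirical measure is $P_n$, and $Pf:=\int f\diff P$. We write $\PP$ and $\E$ for the joint law of the data and all posterior draws, and $\E_*:=\E[\,\cdot\mid\D]$ for the posterior expectation. For $Y\ge0$, Markov's inequality gives $\PP(Y>c)\le\E[1\wedge c^{-1}\E_*Y]$. Hence, $Y$ is $\op$ or $\Op$ whenever $\E_*Y$ is. The standard normal density and distribution function are $\gamma$ and $\Phi$. We usually omit the index $n$, and we take all quantities to be measurable.

\textbf{Problem setup.} The real target $\psi(P)$ has an efficient influence function $\phi_P$, with $P\phi_P=0$ and $V(P):=P\phi_P^2$. A subscript $0$ denotes the value at $P_0$, and we assume $0<V_0<\infty$. Put
\[
\Delta_n:=\sqrt n\,P_n\phi_0,\qquad R_2(P):=\psi(P)-\psi_0+P_0\phi_P .
\]
Given a prior $\Pi$, an \emph{idealized debiased PFN} returns the exact posterior law of one of the following labels $\tilde\psi$.

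\begin{mdframed}
\textbf{(i) Label correction.} Draw $P\sim\Pi(\cdot\mid\D)$ and, independently, $W\sim\operatorname{Dir}(n;1,\dots,1)$. Set $\tilde\psi:=\psi(P)+\sum_iW_i\phi_P(Z_i)$.

\smallskip\noindent
\textbf{(ii) Prior correction.} Let $\lambda\mapsto\LF(P;\lambda)$ be a path that passes through $P$ with score $\phi_P$ at $\lambda=0$, and let $\ell_n(P,\lambda)$ be its log-likelihood. Draw $(P,\lambda)$ from the posterior under the prior $\Pi\otimes N(0,\sigma_n^2)$. Set $\tilde\psi:=m_P(\lambda):=\psi(\LF(P;\lambda))$.
\end{mdframed}

\textbf{Decomposition.} For (ii), write $r(P,\lambda):=m_P(\lambda)-\psi(P)-\lambda V(P)$ and $\hat\lambda:=P_n\phi_P/V(P)$. By the definition of $R_2$,
\begin{equation}\label{eq:dec}
X:=\sqrt n(\tilde\psi-\psi_0)-\Delta_n=U+G+R,\qquad G:=\sqrt n(P_n-P_0)(\phi_P-\phi_0),
\end{equation}
where
\begin{align*}
\text{(i)}\quad &U:=\sqrt n\,\textstyle\sum_iW_i\{\phi_P(Z_i)-P_n\phi_P\}, & R&:=\sqrt n\,R_2(P);\\
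\text{(ii)}\quad &U:=\sqrt n\,\{\lambda V(P)-P_n\phi_P\}, & R&:=\sqrt n\,\{R_2(P)+r(P,\lambda)\}.
\end{align*}

\begin{definition}[Local regularity]\label{def}
The paths in (ii) are locally regular if the slope of $m_P$ is asymptotically constant within distance $O(n^{-1/2})$ of the posterior draw $\lambda$. That is, there are random variables $\kappa_n$ such that, for every $M$, the map $m_P$ is absolutely continuous on $[\lambda-M/\sqrt n,\lambda+M/\sqrt n]$ with probability tending to one, and
\[
\int_{-M}^M\big|m_P'(\lambda+s/\sqrt n)-\kappa_n\big|\diff s=\op .
\]
\end{definition}

\textbf{Assumptions.} We keep the labels of MJF (Appendix~D).
\begin{itemize}
\item[(g)] $\E_*G^2=\op$.
\item[(h-i)] $\E_*P_n\phi_P^2=\Op$.
\item[(h-ii)] The paths are locally regular, and $\E_*U^2=\Op$.
\item[(j)] $\E_*R^2=\op$.
\item[(k-i)] $\E_*\operatorname{Var}_{P_n}[\phi_P-\phi_0]=\op$.
\item[(k-ii)] $n\sigma_n^2\to\infty$, and there are sets $\mathcal H_n$ with $\PP(P\in\mathcal H_n)\to1$ such that, for every $M$, uniformly over $P\in\mathcal H_n$ and $|t|\le M$,
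\begin{gather*}
V(P)=V_0+\op,\qquad \hat\lambda/(\sqrt n\,\sigma_n^2)=\op,\\
\ell_n(P,\hat\lambda+t/\sqrt n)-\ell_n(P,\hat\lambda)=-t^2V(P)/2+\op .
\end{gather*}
\end{itemize}

\section{Asymptotic Normality of Debiased PFNs}

The three subsections answer questions \circled{1}--\circled{3} in turn. All proofs are in Appendix~\ref{app}.

\subsection{A Shift Criterion}

Moving a standard normal variable from $x$ to $x+s$ multiplies its density by
\begin{equation}\label{eq:gauss}
\gamma(x+s)/\gamma(x)=e^{-sx-s^2/2}.
\end{equation}
An approximate version of this property already forces normality.

\begin{lemma}[Shift criterion]\label{lem}
For each $n$, let $(X_s,\rho_s)_{s\in\R}$ be real processes with $\rho_s\ge0$ and $X:=X_0=\Op$. Suppose that, for every fixed $M$:
\begin{itemize}
\item[(S1)] for each dataset, $\E_*[F(X_s)\rho_s]\le\E_*F(X)$ for all $s$ and all Borel $F\ge0$;
\item[(S2)] $\log\rho_s=-sX-s^2/2+\op$, uniformly over $|s|\le M$;
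\item[(S3)] $s\mapsto X_s$ is absolutely continuous on $[-M,M]$ with probability tending to one, and its derivative satisfies $\int_{-M}^M|\dot X_s-1|\diff s=\op$.
\end{itemize}
Then $\TV[\mathcal L(X\mid\D);N(0,1)]=\op$.
\end{lemma}

\textbf{Interpretation.} We obtain $X_s$ by moving the latent posterior draw, and $\rho_s$ is the density ratio of this move, including its Jacobian. Thus, (S1) is a change of variables. The proof averages (S1) over $s$. By (S3), the integral over $s$ becomes an integral over the values of $X_s$. The test function is never approximated, and this is why the conclusion holds in total variation.

\subsection{Application to Both Corrections}

\textbf{Construction.} For (i), we represent $W$ by normalized exponential variables and multiply the $i$th one by $1+s\{\phi_P(Z_i)-P_n\phi_P\}/\sqrt n$. For (ii), we replace $\lambda$ by $\lambda+s/\sqrt n$. Both moves leave $P$ fixed, so the prior $\Pi$ cancels from $\rho_s$.

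\begin{theorem}[BvM property; MJF, Theorem 3]\label{thm}
Assume (g) and (j). For the label correction, assume (k-i). For the prior correction, assume (h-ii) and (k-ii). Then
\begin{equation}\label{eq:bvm}
\TV\big[\mathcal L\big(\sqrt n(\tilde\psi-\psi_0)\mid\D\big);\,N(\Delta_n,V_0)\big]\xrightarrow{P_0}0,
\end{equation}
and, under the joint law,
\begin{equation}\label{eq:joint}
\sqrt n(\tilde\psi-\psi_0)\rightsquigarrow N(0,2V_0).
\end{equation}
If local regularity is dropped from (h-ii), then Eq.~\eqref{eq:joint} still holds, and Eq.~\eqref{eq:bvm} holds in Kolmogorov distance.
\end{theorem}

The proof uses the moment conditions only through their consequences in probability, such as $G+R=\op$. It needs neither (h-i) nor the conditions (b)--(c) of MJF on the nuisance functions. For completeness, we also record their concentration rate, whose short proof is essentially the original one.

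\begin{prop}[$L_2$-concentration; MJF, Theorem 2]\label{prop:rate}
Assume (g), together with (h-i) or (h-ii) for the respective correction. Then
\[
\{\E_*(\tilde\psi-\psi_0)^2\}^{1/2}\le\underbrace{\{\E_*(\Delta_n+G+U)^2/n\}^{1/2}}_{=\,O_{\PP}(n^{-1/2})}+\{\E_*R^2/n\}^{1/2}.
\]
Local regularity is not needed here.
\end{prop}

\subsection{Local Regularity of the Prior Correction}

Definition~\ref{def} holds in each of the following cases, given the other assumptions of Theorem~\ref{thm}.

\textbf{(1) The bound used by MJF.} Their proof relies on
\begin{equation}\label{eq:theirs}
\sup_{P\in\mathcal H_n,\ |t|\le M}\big|m_P'(\hat\lambda+t/\sqrt n)-V(P)\big|=\op\quad\text{for every }M.
\end{equation}
(The difference is called $b'_{n,P}(t)$ there.) Since $\sqrt n(\lambda-\hat\lambda)=U/V(P)=\Op$, we may take $\kappa_n=V(P)$.

\textbf{(2) A bounded second derivative.} We may take $\kappa_n=m_P'(\lambda)$ if $|m_P''|\le C$ for all $P$. If $\lambda=\Op$, it suffices to have such a bound on each bounded interval.

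\textbf{Examples.} Case (2) covers the three paths constructed by MJF. For each of them, $m_P(\lambda)=P[g_\lambda D_\lambda]/P[D_\lambda]$, where, in their notation:
\begin{itemize}
\item[(A)] for the mean on $[0,1]$, $g_\lambda=z$ and $D_\lambda=e^{\lambda z}$;
\item[(B)] for the mean under missingness, $g_\lambda=\mu+\lambda\sigma^2/\pi$ and $D_\lambda=e^{\lambda\mu}$;
\item[(C)] for the weighted treatment effect, $D_\lambda=w(\pi_\lambda)e^{\lambda w(\pi)(\tau-\psi)/\bar w}$, while $g_\lambda$ and $\operatorname{logit}\pi_\lambda$ are affine in $\lambda$.
\end{itemize}
Suppose that the regression functions and conditional variances are uniformly bounded, that strong overlap holds, and that $w$ is positive and $C^2$ on $(0,1)$. On bounded $\lambda$-intervals, $g_\lambda$, $D_\lambda$, $1/D_\lambda$, and their first two derivatives are then bounded uniformly in $P$, and so is $m_P''$. Also, $P_0\phi_P$ is bounded, so $\lambda V(P)=P_0\phi_P+(\Delta_n+G+U)/\sqrt n=\Op$.

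Some control of the slope is indispensable. In particular, Eq.~\eqref{eq:theirs} does not follow from the remaining assumptions.

\begin{prop}[A quadratic remainder is not enough]\label{prop:counter}
In the normal location model, there is a prior correction with $C^\infty$ paths and $|r(P,\lambda)|\le\lambda^2$ for all $P,\lambda$ that satisfies (g), (j), (k-ii), and $\E_*U^2=\Op$, but violates Eq.~\eqref{eq:bvm}.
\end{prop}

\textbf{Conclusion.} Both corrections give the posterior a direction in which the target moves at unit speed and the density changes as in Eq.~\eqref{eq:gauss}. The BvM property follows from this fact alone.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix
\section{Theoretical Results}\label{app}

\subsection{The Shift Criterion}

\begin{proof}[Proof of Lemma~\ref{lem}]
Fix $M$. By (S3), $X_s=X+s+\op$ uniformly over $|s|\le M$. Since $\gamma$ is bounded and Lipschitz and $X=\Op$, (S2) and Eq.~\eqref{eq:gauss} give, again uniformly,
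\[
\gamma(X_s-s)\rho_s=\gamma(X+s)+\op=\gamma(X_s)+\op .
\]
Using (S3) once more,
\[
\delta:=\int_{-M}^M\big|\gamma(X_s-s)\rho_s-\gamma(X_s)\dot X_s\big|\diff s=\op,
\]
where we put $\delta:=1$ if the path is not absolutely continuous.

For a continuous $f:\R\to[0,1]$, consider
\[
I:=\int_{-M}^Mf(X_s)\,\gamma(X_s-s)\,\rho_s\diff s .
\]
On the one hand, Tonelli's theorem and (S1) with $F(x)=f(x)\gamma(x-s)$ give
\[
\E_*I\le\E_*\Big[f(X)\int_\R\gamma(X-s)\diff s\Big]=\E_*f(X).
\]
On the other hand, along an absolutely continuous path, the substitution $x=X_s$ gives $I\ge\int_{X_{-M}}^{X_M}f\gamma-\delta$. As $I\ge0$, we have in all cases
\[
I\ge\int_\R f\gamma-\varepsilon,\qquad\varepsilon:=1\wedge\{\delta+\Phi(X_{-M})+\Phi(-X_M)\}.
\]
Hence $\int f\gamma-\E_*f(X)\le\E_*\varepsilon$. The right side does not depend on $f$, and the supremum of the left side over $f$ is the total variation distance. Therefore,
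\[
\limsup_n\E\,\TV[\mathcal L(X\mid\D);N(0,1)]\le\limsup_n\E\big[\Phi(X-M)+\Phi(-X-M)\big].
\]
Since $X=\Op$, this bound tends to zero as $M\to\infty$.
\end{proof}

\subsection{Debiased PFNs}

\begin{proof}[Proof of Theorem~\ref{thm}]
Dividing $\psi$ and $\phi_P$ by $\sqrt{V_0}$ and multiplying $\lambda$ and $\sigma_n$ by $\sqrt{V_0}$ preserves the assumptions, so let $V_0=1$. By (g) and (j), $X=U+\op$. To prove Eq.~\eqref{eq:bvm}, we check the conditions of Lemma~\ref{lem} for $X$.

\medskip\noindent\textbf{(i) Label correction.} Put $a_i:=\{\phi_P(Z_i)-P_n\phi_P\}/\sqrt n$. Then
\begin{equation}\label{eq:a}
\textstyle\sum_ia_i=0,\qquad\sum_ia_i^2=1+\op,\qquad\max_i|a_i|=\op .
\end{equation}
Indeed, with $\phi_0$ in place of $\phi_P$, this follows from the law of large numbers and from $nP_0(|\phi_0|>c\sqrt n)\to0$ for each $c>0$. By (k-i), passing to $\phi_P$ changes the vector $(a_i)$ by $\op$ in Euclidean norm.

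Write $W_i=\xi_i/\sum_j\xi_j$ with independent standard exponential $\xi_i$, and set
\[
S:=\textstyle\sum_ia_i\xi_i,\qquad Q:=\sum_ia_i^2\xi_i,\qquad\bar\xi:=n^{-1}\sum_i\xi_i .
\]
Given $(\D,P)$, these have means $0$, $\sum a_i^2$, $1$ and variances $\sum a_i^2$, $\sum a_i^4$, $1/n$. By Chebyshev's inequality, $S=\Op$, while $Q$ and $\bar\xi$ are $1+\op$. Since $U=S/\bar\xi$, we get $X=S+\op=\Op$.

Now replace each $\xi_i$ by $(1+sa_i)\xi_i$. This does not change $G$ or $R$, so we define
\[
X_s:=\frac{S+sQ}{\bar\xi+sS/n}+G+R,\qquad\rho_s:=e^{-sS}\prod_i(1+sa_i)
\]
if $|s|\max_i|a_i|<1$, and $(X_s,\rho_s):=(X,0)$ otherwise. The substitution $y_i=(1+sa_i)\xi_i$ turns $\rho_s\prod_ie^{-\xi_i}\diff\xi_i$ into $\prod_ie^{-y_i}\diff y_i$, which proves (S1). By Eq.~\eqref{eq:a} and $\log(1+x)=x-x^2/2+O(|x|^3)$, uniformly over $|s|\le M$,
\[
\log\rho_s=-sS-\frac{s^2}2+\op,\qquad\dot X_s=\frac{Q\bar\xi-S^2/n}{(\bar\xi+sS/n)^2}=1+\op .
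\]
These give (S2) and (S3).

\medskip\noindent\textbf{(ii) Prior correction.} By (h-ii) and (k-ii), $T:=\sqrt n(\lambda-\hat\lambda)=U/V(P)$ is $\Op$, and $X=T+\op$. For any function $Y$ of $(\D,P,\lambda)$, let $Y_s$ be its value at $\lambda+s/\sqrt n$. Let $p$ be the posterior density of $\lambda$ given $P$, and put $\rho_s:=p(\lambda+s/\sqrt n)/p(\lambda)$. Translation invariance of Lebesgue measure gives
\begin{equation}\label{eq:shift}
\E_*[Y_s\rho_s]\le\E_*Y\qquad\text{for all }Y\ge0,
\end{equation}
where the inequality allows for zeros of $p$. This proves (S1). Applying (k-ii) at $t=T$ and $t=T+s$, we get, uniformly over $|s|\le M$,
\[
\log\rho_s=-\Big(V(P)+\frac1{n\sigma_n^2}\Big)\Big(sT+\frac{s^2}2\Big)-\frac{s\hat\lambda}{\sqrt n\,\sigma_n^2}+\op=-sX-\frac{s^2}2+\op,
\]
which is (S2).

Since $\dot X_s=m_P'(\lambda+s/\sqrt n)$, local regularity gives (S3) once we know that $\kappa_n=1+\op$. Under Eq.~\eqref{eq:theirs}, this is immediate. In general, let $A:=G+R=\op$. By Eq.~\eqref{eq:shift}, for all $c,K>0$,
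\[
\PP(|A_1|>c)\le\PP(\rho_1<1/K)+K\,\PP(|A|>c).
\]
As $\log\rho_1=\Op$, it follows that $A_1=\op$. Hence $\kappa_n+\op=X_1-X_0=V(P)+A_1-A=1+\op$. This completes the proof of Eq.~\eqref{eq:bvm}.

\medskip\noindent\textbf{Remaining claims.} Even without local regularity, $U_s=U+sV(P)$ satisfies (S1)--(S3) in case (ii). Thus, the posterior of $U$ tends to $N(0,1)$ in total variation, and that of $X=U+\op$ does so in Kolmogorov distance. In every case, then, $\E_*e^{\mathrm itX}=e^{-t^2/2}+\op$. By the classical central limit theorem for $\Delta_n$,
\[
\E\,e^{\mathrm it(\Delta_n+X)}=\E\big[e^{\mathrm it\Delta_n}\,\E_*e^{\mathrm itX}\big]\to e^{-t^2},
\]
which is Eq.~\eqref{eq:joint}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
The bound is Minkowski's inequality applied to Eq.~\eqref{eq:dec}. For the rate, $\E\Delta_n^2=V_0$ and (g) leave only $\E_*U^2=\Op$ to check. For (ii), this is assumed. For (i), we have $U=n\sum_ia_iW_i$, $\sum_ia_i=0$, and $\E W_iW_j=(1+\mathbf 1\{i=j\})/\{n(n+1)\}$. Hence $\E_*U^2=\frac n{n+1}\E_*\sum_ia_i^2\le\E_*P_n\phi_P^2=\Op$.
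\end{proof}

\subsection{The Counterexample}

This subsection is not used in the proof of Theorem~\ref{thm}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\textbf{Construction.} Take $P_\theta=N(\theta,1)$, $\psi(P_\theta)=\theta$, true value $\theta=0$, prior $\theta\sim N(0,1)$, and $\sigma_n^2=n^{-1/2}$. Then $\phi_{P_\theta}(z)=z-\theta$, $V\equiv1$, and $G=R_2=0$. Fix a smooth $k:\R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Define
\[
h_\theta(u):=u+c\,\chi_\theta(u)\,u^2\sin(1/u),\qquad\chi_\theta(u):=k(u/\theta)\{1-k(u/\theta^4)\},\qquad\chi_0:=0 .
\]
Each $h_\theta$ is smooth with $h_\theta(0)=0$, because $\chi_\theta$ vanishes near $0$. Both $u\chi_\theta'(u)$ and $u\sin(1/u)$ are uniformly bounded, so we can fix $c\in(0,1)$ with $|h_\theta'-1|\le\frac12$ for all $\theta$.

Set $\LF(P_\theta;\lambda):=P_{h_\theta(u)}$ with $u:=\theta+\lambda$. Near $\lambda=0$, this path is $N(\theta+\lambda,1)$, so it has the required score. The remainder $r=h_\theta(u)-u$ vanishes unless $|u|\le|\theta|/2$, in which case $|u|\le|\lambda|$. Thus, $|r|\le\min\{u^2,\lambda^2\}$. Since $h_\theta$ is a diffeomorphism of $\R$, the corrected prior has the same support as $\Pi$, and the posterior of $\tilde\psi$ has a density. Conditions (a)--(c) of MJF hold with the nuisance $\eta(P_\theta)=\theta$.

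\medskip\noindent\textbf{The assumptions hold.} The posterior depends on the data only through $\Delta_n$, which is $N(0,1)$ for every $n$. We may therefore argue for each fixed value $\Delta_n=\Delta$. The posterior density of $(v,\zeta):=(\sqrt n\,u,\lambda/\sigma_n)$ is proportional to
\[
\gamma\big(\sqrt n\,h_\theta(v/\sqrt n)-\Delta\big)\,\gamma(\theta)\,\gamma(\zeta),\qquad\theta=n^{-1/2}v-n^{-1/4}\zeta .
\]
This tends pointwise to $\gamma(v-\Delta)\gamma(0)\gamma(\zeta)$. Since $|h_\theta(u)|\ge|u|/2$, it is at most $C_\Delta e^{-v^2/16}\gamma(\zeta)$. By dominated convergence, the posterior of $(v,\zeta)$ tends to $N(\Delta,1)\otimes N(0,1)$ in total variation, and all its moments converge. Now $U=v-\Delta$ and $|R|\le v^2/\sqrt n$, which gives $\E_*U^2=\Op$ and (j).

For (k-ii), take $\mathcal H_n=\{|\theta|\le n^{-1/8}\}$. We have $\hat\lambda=\Delta/\sqrt n-\theta$ and $\sqrt n\sigma_n^2=1$. Up to an additive constant, uniformly in $\theta$ and $|t|\le M$,
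\[
\ell_n(P_\theta,\hat\lambda+t/\sqrt n)=-\tfrac12\big\{\sqrt n\,h_\theta\big((\Delta+t)/\sqrt n\big)-\Delta\big\}^2=-t^2/2+O(n^{-1/2}).
\]

\medskip\noindent\textbf{The conclusion fails.} For fixed $v,\zeta\ne0$, we have $\theta^4\ll|u|\ll|\theta|$, so $\chi_\theta(u)=1$ for large $n$. With $y:=\sqrt n/v$, this gives $1/\tilde\psi=y-c\sin y+o(1)$. If $v\sim N(\Delta,1)$, then $1/v$ has a density, and the Riemann--Lebesgue lemma shows that $y$ modulo $2\pi$ tends to the uniform law. Therefore,
\[
\E_*\cos(1/\tilde\psi)\to\frac1{2\pi}\int_0^{2\pi}\cos(y-c\sin y)\diff y=\frac1{2\pi}\int_0^{2\pi}\sin y\,\sin(c\sin y)\diff y=:b>0 .
\]
If $\sqrt n\tilde\psi$ had the law $N(\Delta,1)$, the same expectation would tend to $\frac1{2\pi}\int_0^{2\pi}\cos y\diff y=0$. Hence, for every $\Delta$, the distance in Eq.~\eqref{eq:bvm} has lower limit at least $b/2$.
\end{proof}

\end{document}
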